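\documentclass{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem*{theorem}{Theorem}

\def\P{{\mathbf P}}
\def\Q{{\mathbf Q}}
\def\W{{\mathbf W}}
\def\q{{\boldsymbol{q}}}
\def\h{{\boldsymbol{h}}}
\def\e{{\boldsymbol{e}}}
\def\ox{{\overline{x}}}
\def\oy{{\overline{y}}}
\def\ey{{\widehat{y}}}
\def\LSA{{\rm LSA}}
\def\LN{{\rm LN}}
\def\TF{{\rm TF}}
\def\TFout{Q_{\rm out}}

\title{A short construction of a linear self-attention transformer that
solves simple linear regression in context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hagiwara showed that a transformer with linear self-attention and layer
normalization can approximate, in context, the least squares prediction
for a simple regression task. The transformer has two layers, two heads
and model dimension four, and the argument needs both the scale of the
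weights and the number of samples to be large. We give a simpler proof
for the same architecture and the same prompt. It has a single small
parameter and applies to any number of samples from two upward. The
first layer produces the centered input and its square. In terms of
these, the slope term of the prediction is exactly a ratio of two
attention sums, which the second layer evaluates. No mask is used, and
the error bound does not depend on the number of samples.
\end{abstract}

\section{Introduction}

A transformer learns in context when it infers a task from examples in
its prompt, with its weights held fixed \cite{Brown2020}. Linear
regression is the usual test case for this ability, because the
algorithms that a transformer might be running can be written down and
compared with it.

\cite{Garg2022} observed that trained transformers predict linear
functions about as well as least squares. \cite{Oswald2023} realized a
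gradient descent step by one linear self-attention layer, and
\cite{Bai2023} obtained error bounds for deeper transformers that run
such iterations. A closed form solution needs a division, and
\cite{Akyurek2023} showed that layer normalization can supply it. Using
this idea, \cite{Hagiwara2026a} constructed a transformer with two
layers, two heads and model dimension four that approximates the least
squares prediction in simple regression. The first layer centers the
data and the second divides by the variance. Since the query takes part
in every attention sum, the construction assumes that there are enough
samples for its contribution to be neglected. \cite{Hagiwara2026b}
repeated the construction without this assumption by adding to the
architecture a mask that hides the query.

In this paper we give a simpler proof of the result of
\cite{Hagiwara2026a} for the original, unmasked architecture. We keep
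the plan of centering and then dividing. However, we use an exact
identity for the contribution of the query, so no approximation in the
number of samples has to be made. The identity involves the square of the
centered input, and the normalization that carries out the centering
returns this square at the same time. The labels are left uncentered, and
each head is specified by one short formula. The resulting theorem is
also stronger, since it holds for every sample size.

The separate ingredients are known. The division is that of
\cite{Akyurek2023}. That layer normalization yields an approximate square
was shown by \cite{Ellmen2025}, in a study of attention to Euclidean
distance. We view layer normalization as a projection followed by a
rescaling, as in \cite{Brody2023,Ni2024}, and a head as a bilinear form
together with a linear map, as in \cite{Elhage2021}. The identity is a
form of the classical rule for updating sums of squares and products
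\cite{Welford1962}. Our contribution is to combine these so that they
replace both the large sample assumption and the mask.

Section 2 describes the task and the architecture. Section 3 states the
theorem, proves it and compares the proof with the earlier ones. Section
4 concludes.

\section{Problem setting}

The setting is that of \cite{Hagiwara2026a}. We treat one prompt at a
time and omit the index of the prompt.

\subsection{Notations}

Vectors are row vectors. The indices $n$ and $j$ run over $1,\ldots,N+1$
unless another range is shown. In particular, $\sum_j$ has $N+1$ terms.

\subsection{Prompt and target}

We are given $N\ge2$ samples $(x_1,y_1),\ldots,(x_N,y_N)$ and a query
$u$. Put $x_{N+1}:=u$ and $y_{N+1}:=0$. The prompt $\P$ is the
$(N+1)\times3$ matrix with rows $(1,x_n,y_n)$. Nothing is assumed about
how the samples were generated. Let $\ox$ and $\oy$ be the means of the
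$N$ samples, and let
\begin{align}
V:=\frac1N\sum_{j=1}^N(x_j-\ox)^2,\qquad
C:=\frac1N\sum_{j=1}^N(x_j-\ox)(y_j-\oy).
\end{align}
The target is the least squares prediction, which is defined for $V>0$ by
\begin{align}
\label{eq:target}
\ey(u):=\oy+\frac{C}{V}(u-\ox).
\end{align}

\subsection{Linear self-attention}

A head with $D\times D$ weights $\W_1,\W_2,\W_3$ maps an $(N+1)\times D$
matrix $\Q$ to
\begin{align}
\label{eq:LSA}
\LSA(\Q):=(\Q\W_3)(\Q\W_1^\top)^\top(\Q\W_2).
\end{align}

\subsection{Transformer structure}

The transformer $\TF(D,L,K)$ has model dimension $D$, $L$ layers and $K$
heads per layer. An affine map sends the $n$-th row of $\P$ to
$\q_{1,n}\in\mathbb{R}^D$. The $l$-th layer applies its $K$ heads to the
matrix with rows $\q_{l,n}$ and adds their outputs. If $\h_{l,n}$ is the
$n$-th row of this sum, then
\begin{align}
\q_{l+1,n}:=\q_{l,n}+\LN(\h_{l,n}).
\end{align}
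The layer normalization $\LN$ subtracts from each entry of a vector the
mean of the $D$ entries, and divides by their standard deviation. The
output $\TFout(\P)$ is an affine function of the concatenation of
$\q_{L+1,1},\ldots,\q_{L+1,N+1}$.

\section{A construction of the transformer}

The main result of \cite[Section 3]{Hagiwara2026a} is that $\TF(4,2,2)$
approximates (\ref{eq:target}) on the given prompts when $N$ and a weight
scale $R$ are large enough. We prove it in the following form, in which
$\delta$ plays the role of $1/R$.

\begin{theorem}
For all $r,v>0$ there are $\delta_0,\kappa>0$ with the following
property. For every $N\ge2$ and $0<\delta\le\delta_0$, there are weights
for $\TF(4,2,2)$, depending only on $N$ and $\delta$ and with zero
biases, such that
\begin{align*}
|\TFout(\P)-\ey(u)|\le\kappa\delta
\end{align*}
for every prompt with $V\ge v$ and $|x_n|,|y_n|\le r$ for all $n$.
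\end{theorem}

Any finite collection of prompts on which the target is defined satisfies
the hypothesis for some $r$ and $v$. Below, the constants in $O(\cdot)$
and the meaning of ``small $\delta$'' depend only on $r$ and $v$.

\subsection{Preliminaries}

\paragraph{Heads.}
If $\Q$ has rows $\q_n$, the $n$-th row of (\ref{eq:LSA}) is
$\sum_j(\q_n\W_3\W_1\q_j^\top)\,\q_j\W_2$. A head therefore computes the
sum over $j$ of a \emph{score} times a \emph{value}, where the score is
any bilinear form in $(\q_n,\q_j)$ and the value is any linear image of
$\q_j$. Our rows always have a coordinate equal to $1$. Hence scores may
also contain linear and constant terms, and values may be constant.

\paragraph{Normalization.}
We write $\langle c_1,c_2,c_3,c_4\rangle:=\sum_ic_i\e_i$ for coordinates
in the basis
\begin{align*}
\e_1&=(1,1,1,1), & \e_2&=(1,-1,1,-1),\\
\e_3&=(1,1,-1,-1), & \e_4&=(1,-1,-1,1).
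\end{align*}
These vectors are orthogonal with squared length $4$, and the last three
have mean zero. So a nonzero vector $\h=\langle0,c_2,c_3,c_4\rangle$
satisfies
\begin{align}
\label{eq:LN}
\LN(\h)=\h\big/\sqrt{c_2^2+c_3^2+c_4^2}.
\end{align}

\paragraph{Least squares.}
Center the inputs at the mean of all $N+1$ rows, including the query:
\begin{align*}
a_n:=\frac1{N+1}\sum_j(x_n-x_j).
\end{align*}
Since $\sum_ja_j=0$, the $N$ numbers $a_j$ with $j\ne n$ have mean
$-a_n/N$. Their variance is thus
\begin{align}
\label{eq:V}
V_n:=\frac1N\Big(\sum_ja_j^2-a_n^2\Big)-\frac{a_n^2}{N^2}
=\frac1N\sum_j\Big(a_j^2-\frac{a_n^2}{N}\Big).
\end{align}
In particular, $V_n\ge0$ and $V_{N+1}=V$. The case $n=N+1$ also gives
$x_j-\ox=a_j+a_{N+1}/N$ for all $j$, so that
$u-\ox=\frac{N+1}{N}a_{N+1}$. As $y_{N+1}=0$, we have
$C=\frac1N\sum_j(x_j-\ox)y_j$, and therefore
\begin{align}
\label{eq:C}
C(u-\ox)=\frac{N+1}{N^2}\sum_j\Big(a_{N+1}a_j+\frac{a_{N+1}^2}{N}\Big)y_j.
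\end{align}
Both (\ref{eq:V}) and (\ref{eq:C}) are attention sums, provided that each
row holds $y_n$, $1$, $a_n$ and $a_n^2$. The first layer arranges this.

\subsection{Input embedding}

We embed $(1,x_n,y_n)$ linearly as
\begin{align}
\q_{1,n}=\langle y_n,\ 1,\ \delta^2x_n,\ 1\rangle.
\end{align}

\subsection{Output of the first layer}

The first head has score $(x_n-x_j)/(N+1)$ and value $\delta\e_3$. The
second has score $1/(N+1)$ and value $-\e_4$. Their sum is
$\h_{1,n}=\langle0,0,\delta a_n,-1\rangle$. By (\ref{eq:LN}),
normalization multiplies this vector by
\begin{align}
\label{eq:rho}
\rho_n:=(1+\delta^2a_n^2)^{-1/2}=1-\tfrac12\delta^2a_n^2+O(\delta^4).
\end{align}
Adding $\q_{1,n}$, we obtain
$\q_{2,n}=\langle y_n,\ 1,\ \delta\alpha_n,\ \tfrac12\delta^2\beta_n\rangle$,
where
\begin{align}
\label{eq:features}
\alpha_n:=\delta x_n+\rho_na_n=a_n+O(\delta),\qquad
\beta_n:=\frac{2(1-\rho_n)}{\delta^2}=a_n^2+O(\delta^2).
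\end{align}

\subsection{Output of the second layer}

The numbers $y_n$, $1$, $\alpha_n$ and $\beta_n$ are fixed multiples of
the coordinates of $\q_{2,n}$. Hence two heads, with values $\e_3$ and
$\delta y_j\e_4$, produce $\h_{2,n}=\langle0,0,A_n,\delta B_n\rangle$,
where
\begin{align}
\label{eq:AB}
A_n:=\frac1N\sum_j\Big(\beta_j-\frac{\beta_n}{N}+\delta\Big),\qquad
B_n:=\frac{N+1}{N^2}\sum_j\Big(\alpha_n\alpha_j+\frac{\beta_n}{N}\Big)y_j.
\end{align}
We substitute (\ref{eq:features}) and compare with (\ref{eq:V}) and
(\ref{eq:C}). Since $(N+1)/N\le3/2$, this gives, uniformly in $N$,
\begin{align}
\label{eq:ABlimit}
A_n=V_n+\frac{N+1}{N}\,\delta+O(\delta^2),\qquad
B_{N+1}=C(u-\ox)+O(\delta).
\end{align}
For small $\delta$ every $A_n$ is positive, so normalization is defined
in every row. This is the only purpose of the term $\delta$ in $A_n$. By
(\ref{eq:LN}),
\begin{align}
\q_{3,n}=\q_{2,n}+\frac{\langle0,0,A_n,\delta B_n\rangle}
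{\sqrt{A_n^2+\delta^2B_n^2}}.
\end{align}

\subsection{Model output}

The first coordinate of $\q_{3,n}$ is still $y_n$. As the output, we take
the average of the first coordinates of the first $N$ rows, plus
$1/\delta$ times the fourth coordinate of the last row. Then
\begin{align}
\TFout(\P)
&=\oy+\frac{\delta\beta_{N+1}}{2}
+\frac{B_{N+1}}{\sqrt{A_{N+1}^2+\delta^2B_{N+1}^2}}\notag\\
&=\oy+\frac{C(u-\ox)}{V}+O(\delta),
\end{align}
by (\ref{eq:ABlimit}) and $V_{N+1}=V\ge v$. This proves the theorem.\qed

\subsection{Discussion}

The proof in \cite{Hagiwara2026a} centers both variables and spends one
coordinate on keeping the row means at zero. It evaluates products of
explicit $4\times4$ matrices and approximates four of the resulting sums
for large $N$, in addition to its expansions for large $R$. The proof in
\cite{Hagiwara2026b} has the same matrix computations and makes those
four sums exact by changing the model. In the proof above, the basis
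takes care of the row means and the labels pass through unchanged. The
sums are handled by the exact identities (\ref{eq:V}) and (\ref{eq:C}),
and the only limit is $\delta\to0$.

Both earlier papers argue that unmasked attention cannot treat the query
separately from the samples. It is true that the layers do not know which
row is the query, but they do not need to know. In (\ref{eq:V}), every
row removes its own contribution from the variance, and the output map
then selects the last row.

For brevity, we read $\oy$ from the sample rows. If the output should
depend on the last row alone, as it does in \cite{Hagiwara2026a}, a small
change suffices. Embed the rows as
$\langle1,\delta^2y_n,\delta^2x_n,1\rangle$, and give the second head of
the first layer the value $\delta^2y_j\e_2-\e_4$. With
$\widetilde y:=\frac{N}{N+1}\oy$, we get
$\h_{1,n}=\langle0,\delta^2\widetilde y,\delta a_n,-1\rangle$. The
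expansions in (\ref{eq:rho}) and (\ref{eq:features}) remain valid, and
the second coordinate of $\q_{2,n}$ is $\delta^2\gamma_n$ with
$\gamma_n=y_n+\widetilde y+O(\delta^2)$. In $B_n$, replace $y_j$ by
$\gamma_j$ and $\beta_n/N$ by $\beta_n/(2N)$. Then (\ref{eq:ABlimit})
still holds, because $\sum_ja_j=0$ and
$\sum_j(y_j+\widetilde y)=2\sum_jy_j$. The last row now supplies $\oy$ as
$\frac{N+1}{N}\gamma_{N+1}+O(\delta^2)$.

Finally, some restriction on the prompts is unavoidable. Normalized rows
have constant length, so the output of any $\TF(D,L,K)$ is an affine
function of the prompt plus a bounded function. As $u\to\infty$, it grows
with a slope that is independent of the samples, whereas the target has
slope $C/V$. Thus no fixed weights have bounded error on all prompts.

\section{Conclusion and future work}

We have given a short proof that $\TF(4,2,2)$ approximates the least
squares prediction of a simple regression task to any prescribed
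accuracy. The first normalization supplies a square and the second a
quotient, and neither a large sample nor a mask is required. The result
concerns what the architecture can represent, and we have not revisited
the training experiments of \cite{Hagiwara2026a,Hagiwara2026b}. Two
questions remain.

\begin{itemize}
\item Some of our weights have size of order $\delta^{-2}$. How large
must the weights be to reach a given accuracy?
\item Does a transformer trained without a mask on short prompts learn to
form the squared input and subtract it as in (\ref{eq:V})?
\end{itemize}

\end{document}
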